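# Gaussian Maxima as Exact Mixtures of Gaussian Powers Under the Maximum Principle

Claude

*Autonomous unpublished manuscript*

The maximum of $g$ dependent standard Gaussian statistics is often calibrated by a power $\Phi^{\theta g}$ of the normal distribution function. This article shows that the formula becomes exact, for every $g$ and every threshold, when the exponent is allowed to be random. The conditions are that the correlations be nonnegative and satisfy the maximum principle of potential theory. They hold for stationary series with nonnegative convex correlation and for Gaussian free fields. For nonsingular correlation matrices they are also necessary, if the identity is required for all subvectors and all nonnegative means. Under the null hypothesis the random exponent has mean $g$, and its essential infimum is the effective sample size. Divided by $g$, it converges in probability to the cluster index whenever a positive cluster index exists. The results concern one-sided maxima. The slope statistics of Gaussian-kernel SiZer on a fine grid are shown to lie outside the class.

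KEY WORDS: Cluster index; Complete monotonicity; Extreme value theory; Gaussian free field; Multiple testing adjustment; Scan statistic.

## 1. INTRODUCTION

Simultaneous inference often comes down to the distribution of $\max(T_1,\ldots,T_g)$ for correlated standard Gaussian statistics $T_i$. Under independence its distribution function is $\Phi(x)^g$. A common way to allow for dependence is to keep this form and change the exponent.

The history of SiZer shows the choices available. Chaudhuri and Marron (1999) used a count of independent blocks. Hannig and Marron (2006) found this far too liberal and considered three replacements: the exponent $g$, justified asymptotically by Berman (1964); the second-order correction of Rootzén (1983); and the exponent $\theta g$, where $\theta$ is the cluster index of Hsing, Hüsler, and Reiss (1996). They adopted the last. (See Liu, Hannig, and Marron 2025 for an extension to images.)

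The supporting theorems give a Gumbel limit, and the preference for a Gaussian power over that limit is empirical. Nor is the exponent stable. At unit scale, Hannig and Marron (2006, sec. 2.4) obtained 552 or 689, depending on the quantiles matched, against a theoretical value of 886. This raises two questions. Is there a finite-sample identity behind the Gaussian power distribution? If so, what is its exponent?

For a class of covariances that we characterize, there is a positive random variable $N$, not depending on $x$, such that

$$P\Big[\max_{i\le g}T_i\le x\Big]=E\,\Phi(x)^N\qquad\text{for all real }x. \tag{1}$$

The dependent tests thus behave exactly like a random, generally noninteger, number of independent tests. No stationarity, mixing, or passage to a limit is involved. The competing calibrations are different features of $N$. For moving sums, the count of independent blocks is the left endpoint of its support. Berman's exponent is its mean, the order of Rootzén's correction determines its tail index, and $\theta g$ is its typical value.

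Identity (1) says that $-\log(-\log\Phi(\max_i T_i))$ is a Gumbel variable plus an independent shift. Such laws are well known as limits, for strongly dependent series (Mittal and Ylvisaker 1975), branching processes (Lalley and Sellke 1987; Aïdékon 2013), and the planar free field (Bramson, Ding, and Zeitouni 2016; Biskup and Louidor 2016). (See Li and Muirhead 2026 for recent work on strong correlation.) To our knowledge, it has not been observed that this structure is already exact in finite samples.

The results are stated in Section 2. Examples are given in Section 3, where we also show why the theory does not provide an exact calibration of SiZer itself. Open problems are listed in Section 4, and proofs are in the Appendix.

## 2. EXACT DISTRIBUTIONS

Let $T=(T_1,\ldots,T_g)$ be mean-0 Gaussian with covariance $\Sigma$. For a nonempty $A\subset\{1,\ldots,g\}$ and a signal $\mu\in[0,\infty)^A$, put

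$$M_{A,\mu}=\max_{i\in A}(T_i+\mu_i).$$

We call a random variable $M$ a *Gaussian power mixture with scale $\sigma$* if $P[M\le x]=E\,\Phi(x/\sigma)^N$ for all $x$, for some random $N\in(0,\infty)$. The right side is the Laplace transform of $N$ at $-\log\Phi(x/\sigma)$, so the law of $N$ is unique.

### 2.1 The Maximum Principle

The matrix $\Sigma$ satisfies the *maximum principle* if, for every nonzero vector $\nu\ge0$,

$$\max_i(\Sigma\nu)_i=\max_{i:\,\nu_i>0}(\Sigma\nu)_i. \tag{2}$$

This is the finite form of the principle of Frostman (1935), that a potential is largest on the support of its charge. It is inherited by principal submatrices.

The condition has a statistical meaning. For nonsingular $\Sigma$, let $\Sigma_A$ be the principal submatrix on $A$, and define

$$w_A=\Sigma_A^{-1}\mathbf 1,\qquad c(A)=\mathbf 1'\Sigma_A^{-1}\mathbf 1,\qquad c_*=c(\{1,\ldots,g\}).$$

The best linear unbiased estimator of a common mean from the coordinates in $A$ has weights $w_A/c(A)$ and variance $1/c(A)$. For unit variances, $c(A)$ is therefore the usual effective sample size. Lemma 1 in the Appendix shows that (2) holds exactly when none of these estimators has a negative weight.

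### 2.2 The Mixture Representation

**Theorem 1.** Let $\Sigma$ be nonsingular and satisfy the maximum principle. Let $\sigma>0$, and suppose that either

(i) the entries of $\Sigma$ are nonnegative and $\sigma^2\le\min_i\Sigma_{ii}$, or

(ii) $\sigma^2\le1/c_*$.

Then every $M_{A,\mu}$ is a Gaussian power mixture with scale $\sigma$. More precisely, there is a random pair $(N,I)$, depending on $A$ and $\mu$, such that for all $x$ and all $i\in A$,

$$P[M_{A,\mu}\le x,\ \text{the maximum is attained at }i]=E\big[\Phi(x/\sigma)^N;\,I=i\big]. \tag{3}$$

Case (i) with unit variances gives (1). By (3), the height and the location of the maximum may be taken to be independent given $N$. The representation also passes to suprema, including those of processes with continuous paths on an interval.

**Corollary 1.** Let a Gaussian process on a countable set have nonnegative means, nonnegative covariances, and variances at least $\sigma^2>0$. Suppose that its finite covariance matrices, which may be singular, satisfy (2). If its supremum is finite almost surely, then the supremum is a Gaussian power mixture with scale $\sigma$.

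The conditions of Theorem 1 are forced by its conclusion.

**Theorem 2.** Let $\Sigma$ be nonsingular. If there is a $\sigma>0$ such that every $M_{A,\mu}$ is a Gaussian power mixture with scale $\sigma$, then $\Sigma$ satisfies the maximum principle. If, moreover, $\Sigma$ is a correlation matrix and $\sigma=1$, then its entries are nonnegative.

Together, the two theorems characterize the maximum principle by a property of Gaussian extremes. They are analogous to the characterization by Eisenbaum and Kaspi (2006) of Green functions through infinite divisibility of Gaussian squares.

The proof of Theorem 1 pins the coordinates to the threshold one at a time. This recursion is a form of Schläfli's dissection into orthoschemes, which Miwa, Hayter, and Kuriki (2003) used to compute normal probabilities. Its first step is the density formula used by Chernozhukov, Chetverikov, and Kato (2015). Two further observations yield (1). The hypotheses keep every coefficient of the recursion in $[0,1]$, and in that range each step preserves complete monotonicity in the variable $-\log\Phi(x)$. Theorem 2 is proved by continuing the distribution function to complex thresholds.

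### 2.3 The Random Number of Tests

**Theorem 3.** Let $g\ge2$, and let $\Sigma$ be a nonsingular correlation matrix with nonnegative entries that satisfies the maximum principle. Put $\rho_*=\max_{i\ne j}\Sigma_{ij}$. The exponent in (1) has the following properties:

(a) $EN=g$.

(b) The essential infimum of $N$ is $c_*=\mathbf 1'\Sigma^{-1}\mathbf 1$.

(c) If $\rho_*>0$ and $p>0$, then $EN^p<\infty$ if and only if $p<2/(1+\rho_*)$.

Within this class, dependence never lowers the expected number of tests. Instead, any positive correlation gives $N$ infinite variance. A cluster index below 1 arises when part of the mean is carried by rare large values of $N$.

### 2.4 Accuracy of the Gaussian Power Distribution

A fixed exponent is adequate when $N$ is concentrated. This can be checked from two quantiles, with no need for a full Q–Q plot. The next bound is in the spirit of the measures of exponentiality of Keilson and Steutel (1974), but it requires no moments of $N$.

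**Theorem 4.** Let $F$ be the distribution function of a Gaussian power mixture with scale 1. Choose $m$ so that $\Phi^m$ and $F$ have the same median. Let $q$ be the lower quartile of $\Phi^m$, and put $\delta=F(q)-1/4$. Then

$$0\le\delta\le\sup_x|F(x)-\Phi(x)^m|\le4\delta.$$

Limit theory also reduces to the behavior of the exponent.

**Theorem 5.** Let $M_g$ be Gaussian power mixtures with scale 1 and exponents $N_g$, and let $u_g\to\infty$. Then $u_g(M_g-u_g)$ converges in distribution if and only if

$$Z_g=-N_g\log\Phi(u_g)$$

converges in distribution to some $Z\in(0,\infty)$. In that case the limit has distribution function $E\exp(-Ze^{-x})$, and the normalized maxima converge in total variation.

Under the usual normalization, $g(1-\Phi(u_g))\to1$. The limit $\exp(-\theta e^{-x})$, with $\theta>0$, then holds exactly when $N_g/g\to\theta$ in probability.

## 3. ANALYSIS OF EXAMPLES

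### 3.1 Series With Convex Correlation

Let $\Sigma_{ij}=\rho(|s_i-s_j|)$ for real design points $s_i$, where $\rho(0)=1$ and $\rho$ is nonnegative, nonincreasing, and convex on $[0,\infty)$. For $\nu\ge0$, the function $s\mapsto\sum_j\nu_j\rho(|s-s_j|)$ is convex between consecutive support points. It is nonincreasing as $s$ moves outward from the extreme support points. Hence (2) holds, and so does (1).

This covers first-order autoregressions with positive coefficient, the correlations $\exp(-|s|^a)$ with $0<a\le1$, and the long-memory correlations $(1+|s|)^{-\beta}$. It also covers $\rho(s)=1/\log(e+|s|)$, for which Berman's condition fails. In that case, for integer design points, the limit theorem of Mittal and Ylvisaker (1975) and Theorem 5 show that $N_g/g$ has a lognormal limit.

Moving sums of $b$ independent Gaussian observations, that is, a smoother with a uniform kernel, have $\rho(s)=(1-|s|/b)_+$. If $g=kb+1$, then unit charges at $1,b+1,\ldots,kb+1$ have potential identically 1. Thus $c_*=k+1$, the number of disjoint windows. By Theorem 3, counting independent blocks replaces $N$ by its essential infimum. For $b\ge2$ and $k\ge1$, this is strictly liberal at every level.

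### 3.2 Gaussian Free Fields

Let $\Sigma=Q^{-1}$, where $Q$ is positive definite with nonpositive off-diagonal entries and nonnegative row sums. This is the free field on an arbitrary finite network with killing. The numbers $-Q_{ij}/Q_{ii}$, $i\ne j$, are the transition probabilities of a Markov chain that is eventually killed. Up to positive column factors, $\Sigma$ is the Green function of this chain, so its entries are nonnegative.

The potential $\Sigma\nu$ is nonnegative, and it is harmonic off the support of $\nu$. Stopping the chain when it enters the support gives (2). Thus Theorem 1(i) applies to every such field and to any subset of its coordinates.

For example, take the $g=2^n$ standardized leaves of a binary branching random walk with standard Gaussian steps. Put $\beta=\sqrt{2\log2}$ and $u_g=\{\beta n-3(\log n)/(2\beta)\}/\sqrt n$. By Aïdékon (2013), $u_g(M_g-u_g)$ has limiting distribution function $E\exp(-CDe^{-x})$, where $C>0$ and $D$ is the limit of the derivative martingale. Because $-\log\Phi(u_g)\sim n/(g\beta\sqrt{2\pi})$, Theorem 5 shows that $nN_g/g$ converges in distribution to a multiple of $D$. Here the cluster index is random and of order $1/\log g$.

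### 3.3 Smooth Fields and SiZer

For three consecutive terms of a stationary series with lag correlations $\rho_j$, unit charges on the outer two show that (2) requires $1-2\rho_1+\rho_2\ge0$. In the Gaussian approximation of Hannig and Marron (2006), a SiZer row has

$$\rho_j=e^{-j^2a^2/4}(1-j^2a^2/2),$$

where $a$ is the ratio of pixel spacing to bandwidth. Then $1-2\rho_1+\rho_2=-\tfrac32a^2+O(a^4)$, which is negative on a fine grid. By Theorem 2, no single scale gives an exact mixture for all sets of pixels and all nonnegative signals. The same calculation applies to $\exp(-|s|^a)$ with $1<a\le2$, so $a=1$ is the exact boundary in that family.

Nonnegative correlation alone does not give (1), even with no signal. Let $T_1$ and $T_3$ be independent, and let $T_2=(T_1+T_3)/\sqrt2$. The maximum has distribution function $\Phi(x)^2$ for $x\le0$, which would force $N=2$. For $x>0$ its distribution function is strictly smaller than $\Phi(x)^2$.

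## 4. FUTURE WORK

The results leave several questions open:

1. Theorem 2 uses subsets and signals. It does not decide whether the null maximum of a particular smooth process, such as a Gaussian-kernel smooth on a circle, satisfies (1).
2. The law of $N$ is determined by a recursion over subsets. A fast way to sample $N$ would make (1) a computational tool.
3. It is not known whether $N$ is always infinitely divisible.

## APPENDIX: PROOFS

Write $\phi$ for the standard normal density and $\phi_A$ for the density of $T_A$.

A smooth function $f$ on $(0,\infty)$ is completely monotone (CM) if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. We use the following standard facts (Schilling, Song, and Vondraček 2012, chaps. 1 and 3). A function is CM if and only if it is the Laplace transform of a positive measure on $[0,\infty)$. Sums, products, and finite pointwise limits of CM functions are CM. If $J>0$ and $J'$ is CM, then $J^{-a}$ is CM for every $a\ge0$.

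### A.1 Weights and Increments

Let $\Sigma$ be nonsingular. For $j\notin A$, put

$$h_A(j)=\Sigma_{jA}w_A,\qquad s_A(j)^2=\operatorname{var}(T_j\mid T_A),\qquad r_A(j)=\frac{1-h_A(j)}{s_A(j)},$$

with $h_\emptyset=0$ and $c(\emptyset)=0$. Block inversion gives

$$c(A\cup j)-c(A)=r_A(j)^2,\qquad w_{A\cup j}(j)=r_A(j)/s_A(j). \tag{A.1}$$

Also,

$$c(A)=\max_{\nu\in\mathbb R^A}\{2\,\mathbf 1'\nu-\nu'\Sigma_A\nu\}, \tag{A.2}$$

and the maximum is attained at $w_A$.

The equivalence in the next lemma is a finite version of the classical relation between the maximum and equilibrium principles (see Ninomiya 1957).

**Lemma 1.** The following are equivalent: (a) $\Sigma$ satisfies (2); (b) $w_A\ge0$ for every $A$; (c) $r_A(j)\ge0$ for every $A$ and $j\notin A$. If these hold and the entries of $\Sigma$ are nonnegative, then $r_A(j)^2\le1/\Sigma_{jj}$.

*Proof.* Statements (b) and (c) are equivalent by (A.1).

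Assume (a), and maximize the expression in (A.2) over $\nu\ge0$. The maximizer is nonzero and satisfies $\Sigma_A\nu\ge\mathbf 1$, with equality on its support. By (2), $\Sigma_A\nu\le\mathbf 1$. Hence $\nu=w_A$, which proves (b).

Assume (b). Let $\Delta_{A,j}(\Sigma)$ be the determinant of $\Sigma_A$ with column $j$ replaced by $\mathbf 1$. By Cramer's rule, it has the sign of $w_A(j)$. For $D=\operatorname{diag}(d_i)$ with $d_i\ge0$,

$$\Delta_{A,j}(\Sigma+D)=\sum_{B\subset A\setminus j}\Big(\prod_{i\in B}d_i\Big)\Delta_{A\setminus B,j}(\Sigma)\ge0.$$

Thus $\Sigma+D$ satisfies (b) and (c).

Now let $\nu\ge0$ have nonempty support $S$. Because $\nu'\Sigma\nu>0$, we may scale $\nu$ so that $\max_{i\in S}(\Sigma\nu)_i=1$. Take $d_i=\{1-(\Sigma\nu)_i\}/\nu_i$ on $S$ and $d_i=0$ elsewhere. Then $\nu$ is the weight vector of $S$ for $\Sigma+D$. Statement (c) for that matrix gives $(\Sigma\nu)_j\le1$ for $j\notin S$, which proves (a).

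Finally, write $w_{A\cup j}=\nu+ae_j$, where $\nu\ge0$ is supported on $A$, $a\ge0$, and $e_j$ is the $j$th coordinate vector. If $\Sigma$ has nonnegative entries, then

$$c(A\cup j)=(2\,\mathbf 1'\nu-\nu'\Sigma\nu)+(2a-a^2\Sigma_{jj})-2a(\Sigma\nu)_j\le c(A)+1/\Sigma_{jj}.$$

The last assertion follows from (A.1). ∎

### A.2 A Property of the Normal Distribution

For $y>0$, define $x(y)=\Phi^{-1}(e^{-y})$ and $J(y)=e^y\phi(x(y))$. Then $x'=-1/J$.

**Lemma 2.** For $0\le r\le1$, the function $k_r(y)=r\phi(rx(y))/J(y)$ is CM.

*Proof.* Differentiation gives $J'=J+x$ and $J''=J'-1/J$. Hence $(e^{-y}J')'=-e^{-y}/J$. Also, $e^{-y}J'=\phi(x)+x\Phi(x)\to0$ as $y\to\infty$. Therefore,

$$J'(y)=\int_0^\infty\frac{e^{-v}}{J(y+v)}\,dv. \tag{A.3}$$

We show by induction that $(-1)^{k-1}J^{(k)}\ge0$ for all $k\ge1$. The case $k=1$ follows from (A.3). Suppose that the claim holds for $k\le m$. By Faà di Bruno's formula, $(1/J)^{(m)}$ is a positive combination of terms

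$$(-1)^lJ^{-l-1}J^{(k_1)}\cdots J^{(k_l)},\qquad k_1+\cdots+k_l=m,\quad k_i\ge1.$$

Each term has sign $(-1)^l(-1)^{m-l}=(-1)^m$. Thus every $m$th forward difference of $1/J$ has sign $(-1)^m$. By (A.3), the same is true of $J'$. Letting the step tend to 0 gives $(-1)^mJ^{(m+1)}\ge0$. Hence $J'$ is CM.

Because $\phi(rx)=(2\pi)^{(r^2-1)/2}\phi(x)^{r^2}$, we have

$$k_r(y)=r(2\pi)^{(r^2-1)/2}\,e^{-r^2y}\,J(y)^{-(1-r^2)}.$$

This is a product of CM functions. ∎

### A.3 Proof of Theorem 1 and Corollary 1

By scaling, take $\sigma=1$. The hypotheses pass to principal submatrices, so it suffices to treat the maximum over all coordinates.

*Step 1.* Suppose that $\mu=0$ and that every $r_B(j)$ lies in $[0,1]$. For $B\subset\{1,\ldots,g\}$, put

$$F_B(x)=P[T_j\le x\text{ for all }j\notin B\mid T_B=x\mathbf 1].$$

Then $F_\emptyset$ is the distribution function of the maximum, and $F_{\{1,\ldots,g\}}=1$.

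Under the conditioning, $T_j=xh_B(j)+\xi_j$, where $\xi$ is a nonsingular mean-0 Gaussian vector whose law does not depend on $x$. Thus

$$F_B(x)=P[\xi_j\le x(1-h_B(j))\text{ for all }j\notin B].$$

The $j$th partial derivative of the distribution function of $\xi$ is the density of $\xi_j$ times the conditional probability of the other inequalities. Conditioning on $\xi_j=x(1-h_B(j))$ is the same as conditioning on $T_j=x$. The chain rule therefore gives

$$F_B'(x)=\sum_{j\notin B}r_B(j)\,\phi\big(r_B(j)x\big)\,F_{B\cup j}(x).$$

In terms of $L_B(y)=F_B(x(y))$, this reads

$$-L_B'(y)=\sum_{j\notin B}k_{r_B(j)}(y)\,L_{B\cup j}(y). \tag{A.4}$$

A nonnegative function $L$ is CM if $-L'$ is CM. Lemma 2 and downward induction on $|B|$ now show that every $L_B$ is CM.

Let $H_i(y)$ be the probability that the maximum is at most $x(y)$ and is attained at $i$. Conditioning on $T_i$ gives $-H_i'=k_{r_\emptyset(i)}L_{\{i\}}$. Hence $H_i$ is CM too.

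*Step 2.* Now let $\mu\ge0$ be arbitrary. For $\varepsilon>0$, put $n_i=\lceil\exp\{\mu_i^2/(2\varepsilon^2)\}\rceil$ and

$$T^\varepsilon_{il}=T_i+\varepsilon Y_{il},\qquad l=1,\ldots,n_i,$$

where the $Y_{il}$ are iid standard Gaussian and independent of $T$. As $\varepsilon\to0$, $\max_lT^\varepsilon_{il}\to T_i+\mu_i$ in probability.

The covariance $\Sigma^\varepsilon$ of the enlarged vector is nonsingular. For a vector $\nu=(\nu_{il})$, put $\bar\nu_i=\sum_l\nu_{il}$. Then

$$(\Sigma^\varepsilon\nu)_{il}=(\Sigma\bar\nu)_i+\varepsilon^2\nu_{il}.$$

For $\nu\ge0$, the last term is nonnegative and vanishes off the support of $\nu$. Hence $\Sigma^\varepsilon$ inherits (2), and its coefficients $r$ are nonnegative by Lemma 1.

These coefficients are also at most 1. Under (i), this is the last assertion of Lemma 1. Under (ii), we have $\nu'\Sigma^\varepsilon\nu\ge\bar\nu'\Sigma\bar\nu$, so (A.2) bounds every value of $c$ for $\Sigma^\varepsilon$ by $c_*\le1$, and (A.1) applies.

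Step 1 therefore holds for $T^\varepsilon$. Sum its functions $H_{il}$ over $l$ and let $\varepsilon\to0$. The variables $T_i+\mu_i$ have no atoms and almost surely no ties. Thus the sums converge pointwise to the left side of (3) at $x=x(y)$, which is consequently CM in $y$.

Let $\pi_i$ be the representing measure of this limit. Letting $y\to0$ shows that the masses of the $\pi_i$ add to 1. Letting $y\to\infty$ shows that $\pi_i(\{0\})=0$. Setting $P[N\in dn,\,I=i]=\pi_i(dn)$ proves (3).

Nonsingularity of $\Sigma$ was used in Step 2, under (i), only to exclude ties. Ties do not affect the distribution function of the maximum, so Corollary 1 holds for finite index sets. Increasing these sets gives a pointwise limit of CM functions. Because the supremum is a finite random variable, the representing measure is a probability measure on $(0,\infty)$. ∎

### A.4 Proof of Theorem 2

Scale so that $\sigma=1$, and fix $A$. The distribution function of $M_{A,\mu}$ is the restriction to the real line of the entire function

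$$F_\mu(z)=\int_{v\ge\mu}\phi_A(z\mathbf 1-v)\,dv=e^{-c(A)z^2/2}\int_{v\ge\mu}e^{z\,w_A'v}\phi_A(v)\,dv. \tag{A.5}$$

We first bound $F_\mu$ on the sector $S=\{-Re^{\mathrm i\psi}:R>0,\ |\psi|\le\pi/4\}$. For $\operatorname{Re}z<0$ and a standard Gaussian $Y$,

$$\Phi(z)=\phi(z)\int_0^\infty e^{zv-v^2/2}\,dv=\phi(z)\,E\frac1{-z-\mathrm iY}.$$

The expectation has positive real part. Thus $\Phi$ has no zeros in the left half-plane, and $-\log\Phi$ extends analytically to it. On $S$ we have $\operatorname{Re}z^2\ge0$, so the integral formula gives $|\Phi(z)|\le1/2$. Hence $-\log\Phi(z)$ has real part at least $\log2$ on $S$.

Let $N$ be the exponent of $M_{A,\mu}$. The function $E\exp\{N\log\Phi(z)\}$ is analytic inside $S$, continuous on $S$, and bounded by 1. It agrees with $F_\mu$ on the negative axis. By the identity theorem,

$$|F_\mu(z)|\le1\qquad\text{for all }z\in S\text{ and all }\mu\ge0.$$

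Take $z=-Re^{\mathrm i\pi/4}$, so that $|e^{-c(A)z^2/2}|=1$. Inclusion–exclusion over the corners of any bounded box $B\subset[0,\infty)^A$ gives

$$\Big|\int_Be^{z\,w_A'v}\phi_A(v)\,dv\Big|\le2^{|A|}. \tag{A.6}$$

Suppose that $w_A(j)<0$. Choose $B=e_j+[0,\eta]^A$, with $\eta=1/(R\|w_A\|_1)$. On this box, $z\,w_A'v=z\,w_A(j)+\zeta$ with $|\zeta|\le1$, and so $\operatorname{Re}e^\zeta\ge e^{-1}\cos1$. For $R\ge1$, the left side of (A.6) is therefore at least

$$C R^{-|A|}\exp\{|w_A(j)|R/\sqrt2\},$$

where $C>0$ does not depend on $R$. This contradicts (A.6) for large $R$. Thus $w_A\ge0$ for every $A$, and Lemma 1 gives the maximum principle.

For the second assertion, take two coordinates with correlation $\rho$, and let $\mu=0$. Because $|\rho|<1$, their maximum exceeds $x$ with probability asymptotic to $2(1-\Phi(x))$. The Laplace transform of its exponent thus has slope $-2$ at the origin, so $EN=2$. Jensen's inequality at $x=0$ gives

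$$\frac14+\frac{\arcsin\rho}{2\pi}=E\,2^{-N}\ge\frac14.$$

Hence $\rho\ge0$. ∎

### A.5 Proof of Theorem 3

Write $y=-\log\Phi(x)$ and $L(y)=Ee^{-yN}$. Let $K$ be the number of coordinates exceeding $x$. As $y\to0$,

$$L(y)-1+gy=E(K-1)_++O(y^2).$$

The term $E(K-1)_+$ lies between the largest of the probabilities $P[T_i>x,T_j>x]$, $i<j$, and their sum. For a pair with correlation $\rho$, formula (A.5) at $z=-x$ shows that this probability has exact order $x^{-2}e^{-x^2/(1+\rho)}$. Put $\kappa=2/(1+\rho_*)\in(1,2]$. Because $y\sim\phi(x)/x$,

$$E(K-1)_+\asymp y^\kappa\{\log(1/y)\}^{\kappa/2-1}. \tag{A.7}$$

Thus $(1-L(y))/y\to g$, and monotone convergence gives (a).

For $1<p<2$, Tonelli's theorem gives

$$\int_0^\infty\{L(y)-1+gy\}\,y^{-p-1}\,dy=C_p\,EN^p,\qquad0<C_p<\infty.$$

The integral converges at infinity. If $\rho_*>0$, then $\kappa<2$, and (A.7) shows that it converges at 0 exactly when $p<\kappa$. Monotonicity of moments extends this to all $p>0$, proving (c).

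Finally, apply (A.5) to the full vector, with $\mu=0$ and $z=x\le-1$. The weights are nonnegative, so the integral is at most 1. Restricting it to $[0,1/|x|]^g$ shows that it is at least $C|x|^{-g}$. Since $y\sim x^2/2$ as $x\to-\infty$, we obtain $-y^{-1}\log L(y)\to c_*$. For any Laplace transform of a probability law, this limit is the left endpoint of the support. This proves (b). ∎

### A.6 Proof of Theorem 4

Let $x_0$ be the median, and put $V=\Phi(x_0)^N$, so that $0<V<1$ and $EV=1/2$. With $s=\log\Phi(x)/\log\Phi(x_0)$, we have $F(x)=EV^s$ and $\Phi(x)^m=2^{-s}$. The point $q$ corresponds to $s=2$. Hence $\delta=\operatorname{var}V$, and the first two inequalities follow.

By Taylor's formula,

$$\frac{v^s-2^{-s}-s2^{1-s}(v-\frac12)}{(v-\frac12)^2}=s(s-1)\int_0^1(1-t)\big\{\tfrac12+t(v-\tfrac12)\big\}^{s-2}\,dt.$$

The right side is monotone in $v\in(0,1)$. Its limits at the endpoints are $4(s-1)2^{-s}$ and $4\{1-(1+s)2^{-s}\}$, and both have absolute value at most 4. Multiplying by $(v-\frac12)^2$ and taking expectations gives $|EV^s-2^{-s}|\le4\delta$. ∎

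### A.7 Proof of Theorem 5

Put $\lambda=-\log\Phi$. The mixture property says that $\lambda(M_g)$ has the law of $W/N_g$, where $W$ is standard exponential and independent of $N_g$. Define

$$\psi_g(x)=\log\lambda(u_g)-\log\lambda(u_g+x/u_g).$$

With the Gumbel variable $G=-\log W$, we then have the exact identity

$$\psi_g\big(u_g(M_g-u_g)\big)\stackrel d=G+\log Z_g.$$

Each $\psi_g$ is an increasing diffeomorphism of the line with $\psi_g(0)=0$. By Mills' ratio, $\psi_g'\to1$ locally uniformly. Hence $u_g(M_g-u_g)$ converges in distribution if and only if $G+\log Z_g$ does, and the limits agree.

The characteristic function $\Gamma(1-\mathrm it)$ of $G$ has no zeros. By Lévy's continuity theorem, convergence of $G+\log Z_g$ is therefore equivalent to convergence of $\log Z_g$ to a finite limit $\log Z$. This gives the stated limiting distribution.

The Gumbel density is bounded and Lipschitz, so the densities of $G+\log Z_g$ converge locally uniformly. After the change of variables $\psi_g$, the densities of the normalized maxima converge pointwise to the density of $G+\log Z$. Scheffé's lemma completes the proof. ∎
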